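\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\XX}{\boldsymbol{\xi}}
\newcommand{\zz}{\boldsymbol{z}}
\newcommand{\Pphi}{\boldsymbol{\Phi}}
\newcommand{\pphi}{\boldsymbol{\phi}}
\newcommand{\fgen}{f_{\mathsf{gen}}^{(t)}}
\newcommand{\Pgen}{P_{\mathsf{gen}}^{(t)}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]

\title[Tail Guarantees for SS-GEN]{A Short Proof of the Tail Guarantees for
Self-Similar Generative Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of the approximation guarantees of Gupta
and Deo for Self-Similar Generative Estimation (SS-GEN). These state that the
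SS-GEN density, and the rare-event probabilities it induces, have vanishing
relative error for regularly varying data and vanishing log-relative error for
Weibull-type data. The difficulty lies in the Weibull-type case. There we replace
incomplete-gamma expansions by a comparison with an exact derivative, and we
replace the large-deviations analysis of the rare event by H\"older's inequality.
The shorter argument also proves more: the probability guarantee holds uniformly
over all events with probability in $(0,1/2]$, with no scaling condition on the
loss and no relation between the threshold and the loss level.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Stress testing calls for samples from regions in which few or no data have been
observed. The SS-GEN method of \citet{GD26a} produces such samples by keeping the
law of the direction above a radial threshold $t$ and replacing the law of the
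radius by an explicit model. Their main result is that the resulting density is
asymptotically exact as $t\to\infty$, in uniform relative error for regularly
varying data (their Theorem~3.1) and in uniform log-relative error for
Weibull-type data (their Theorem~4.1). They deduce matching guarantees for the
probability that a loss exceeds a high level (their Theorem~4.2).

The regularly varying case has a brief proof. The Weibull-type case takes several
pages, because the integrals that occur in it are evaluated asymptotically before
they are compared. This raises a question: \emph{how much of that evaluation do
the guarantees need?} We reprove all three theorems with very little of it, by
means of two simplifications.

\noindent\textbf{i) Densities, by comparison with an exact derivative: }Above the
threshold, the SS-GEN density is a model kernel times a ratio of two tail
integrals. Taking a tail integral preserves the leading exponent of a Weibull-type
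function, as one sees by trapping the function between two exact derivatives. The
exponents of the two integrals therefore cancel, which is the whole proof.

\noindent\textbf{ii) Probabilities, by H\"older's inequality: }Each of the true
and generated densities is at most a weighted geometric mean of the other and of
one fixed integrable function. Integration turns this into a comparison of the two
probabilities of any event. The shape of the event plays no part, so the
conditions on the loss and on the growth of $t$ can be dropped.

\noindent\textbf{Literature review and positioning:} Three lines of work are
relevant. The first, and closest, is that of \citet{GD26a}. For the Weibull-type
density they use a perturbed conditional representation, a uniform expansion of
the incomplete gamma function, and separate estimates of the numerator and
denominator of the error. For probabilities they obtain Laplace asymptotics for
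integrals of powers of the density over the rare set, following \citet{DM25}. This
involves a truncation for the upper bound, a neighborhood of a minimizer of the
rate function for the lower bound, and convergence of the rescaled minimization
problems. Their last step bounds the generated density between two powers of the
true one; we keep that idea and remove the analysis around it. The sequel
\citep{GD26b} develops the heavy-tailed theory, and we know of no other proof of
the Weibull-type guarantees. Our heavy-tailed argument is that of \citet{GD26a} in
shorter notation, and is included for completeness.

The second line is the statistics of light-tailed extremes. A truncated gamma
model for the radius given the angle was proposed by \citet{WC24}, and \citet{dV16}
studied very small multivariate probabilities through ratios of their logarithms.

The third line supplies our tools, neither of which is new in itself. For a single
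direction, Lemma~\ref{lem:tail} is a special case of a classical Abelian theorem
\citep[Theorem~4.12.10]{BGT87}; we give a direct proof that is uniform in the
direction. Our use of H\"older's inequality is a variant of the R\'enyi-divergence
comparison of rare-event probabilities in \citet{ACD15}. The contribution here is
the observation that these two devices suffice. No result from any of these works
is used in the proofs. Table~\ref{tab:compare} summarizes what is removed.

\begin{table}[htbp]
\centering\small
\caption{Ingredients and hypotheses used for the Weibull-type guarantees.}
\label{tab:compare}
\begin{tabular}{lcc}
\toprule
 & \textbf{\citet{GD26a}} & \textbf{This paper}\\
\midrule
Uniform incomplete-gamma expansion & Yes & No\\
Laplace asymptotics over the rare set & Yes & No\\
Convergence of rescaled minimization problems & Yes & No\\
Continuity and boundedness of the angular rate & Yes & No\\
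Asymptotic homogeneity of the loss & Yes & No\\
Threshold condition $t=o(u)$ & Yes & No\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Outline:} Section~\ref{sec:setting} fixes the model.
Sections~\ref{sec:ht} and~\ref{sec:lt} state the heavy-tailed and Weibull-type
results, with the three theorems numbered as in \citet{GD26a}.
Appendix~\ref{sec:proofs} contains the proofs, and Appendix~\ref{sec:examples}
shows that a convention we inherit from that paper cannot be omitted.

\section{Problem Setting and Assumptions}\label{sec:setting}
Consider a random vector $\XX$ with law $P$ and Borel density $f_{\XX}$ on a
closed cone $\mathcal E\subset\mathbb R^d$. Put
$S=\{\pphi\in\mathcal E:\|\pphi\|=1\}$, and let $\sigma$ be the finite measure on
$S$ in the polar formula $d\zz=r^{d-1}\,dr\,\sigma(d\pphi)$. With respect to
$dr\,d\sigma$, the radius $R=\|\XX\|$ and direction $\Pphi=\XX/R$ have joint
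density
\[
f(r,\pphi):=r^{d-1}f_{\XX}(r\pphi).
\]
We identify $\zz=r\pphi$ with $(r,\pphi)$ throughout. The two tail regimes are as
follows, where $n\to\infty$ through real values.

\begin{assumption}[\textbf{Regularly varying data}]\label{as:ht}
There are $s>0$ and a positive function $\varphi^\star$ such that
$n^{s+d}f_{\XX}(n\zz)\to\varphi^\star(\zz)$, uniformly on compact subsets of
$\mathcal E\setminus\{\boldsymbol 0\}$.
\end{assumption}

\begin{assumption}[\textbf{Weibull-type data}]\label{as:lt}
There are $\gamma>0$ and a positive function $\Lambda^\star$ such that
$-n^{-\gamma}\log f_{\XX}(n\zz)\to\Lambda^\star(\zz)$, uniformly on compact
subsets of $\mathcal E\setminus\{\boldsymbol 0\}$.
\end{assumption}

As in the proofs of \citet{GD26a}, positivity is understood uniformly on the
compact set $S$:
\begin{equation}\label{eq:positive}
\inf_S\varphi^\star>0\quad\text{in Assumption~\ref{as:ht}},\qquad
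\lambda:=\inf_S\Lambda^\star>0\quad\text{in Assumption~\ref{as:lt}}.
\end{equation}
They use the first bound when passing from uniform convergence to uniform relative
error, and they obtain the second by treating $\Lambda^\star$ as continuous.
Condition \eqref{eq:positive} is automatic if the limit is continuous, and hence
if $f_{\XX}$ is continuous on $\mathcal E$ outside a ball. Without it, both
density theorems are false (Appendix~\ref{sec:examples}).

To define SS-GEN, introduce the model kernel
\[
h(r,\pphi):=
\begin{cases}
r^{-s-1}\varphi^\star(\pphi) & \text{under Assumption~\ref{as:ht}},\\
r^{d-1}\exp\bigl(-r^\gamma\Lambda^\star(\pphi)\bigr)
 & \text{under Assumption~\ref{as:lt}},
\end{cases}
\]
and write $\bar k(t,\pphi):=\int_t^\infty k(y,\pphi)\,dy$ for the tail integral of
a function $k\ge0$. The idealized sampler leaves $P$ unchanged on $\{R\le t\}$.
With the remaining probability $p_t=P(R>t)$, it draws a direction from the density
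$f^{(t)}(\pphi)=\bar f(t,\pphi)/p_t$ of $\Pphi$ given $R>t$, and then a radius
from the density $h(r,\pphi)/\bar h(t,\pphi)$ on $r>t$. In the first regime this
is the Pareto density $st^sr^{-s-1}$. In the second it is the density of
$Z^{1/\gamma}$ conditioned to exceed $t$, where $Z$ is Gamma with shape $d/\gamma$
and rate $\Lambda^\star(\pphi)$. The generated law $\Pgen$ thus has density
\begin{equation}\label{eq:gen}
\fgen(r,\pphi)=
\begin{cases}
f(r,\pphi), & r\le t,\\[1ex]
h(r,\pphi)\,\dfrac{\bar f(t,\pphi)}{\bar h(t,\pphi)}, & r>t.
\end{cases}
\end{equation}
This formula covers both spliced densities of \citet[equations (5) and (9)]{GD26a}.
On $\{r\le t\}$, where $f$ and $\fgen$ agree, the ratio of the densities and the
ratio of their logarithms are read as $1$.

\section{Approximation of Heavy Tailed Distributions}\label{sec:ht}
Under Assumption~\ref{as:ht}, the ratio $f/h$ is uniformly close to $1$ at large
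radii. The factor $\bar f/\bar h$ in \eqref{eq:gen} inherits this property, which
gives the first guarantee.

\begin{theorem}\label{thm:ht}
Under Assumption~\ref{as:ht},
\[
\lim_{t\to\infty}\ \sup_{r>0,\ \pphi\in S}
\left|\frac{f(r,\pphi)}{\fgen(r,\pphi)}-1\right|=0.
\]
\end{theorem}

A uniform bound on a density ratio survives conditioning, so the theorem also
applies to stressed laws.

\begin{corollary}\label{cor:cond}
Theorem~\ref{thm:ht} remains true for the conditional densities given $A$, with
the supremum taken over $A$, uniformly over Borel sets $A$ with $P(A)>0$.
\end{corollary}

\section{Approximation of Weibullian Distributions}\label{sec:lt}
Under Assumption~\ref{as:lt}, the functions $f$ and $h$ need only agree on the
logarithmic scale. Put $V(r,\pphi):=r^\gamma\Lambda^\star(\pphi)$, and say that a
measurable function $k\ge0$ \emph{has exponent $V$} if
\[
\frac{-\log k(r,\pphi)}{V(r,\pphi)}\to1
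\qquad\text{as }r\to\infty,\text{ uniformly in }\pphi\in S.
\]
The only fact we need about tail integrals is that they preserve this property.

\begin{lemma}\label{lem:tail}
If $k$ has exponent $V$, then so does $\bar k$.
\end{lemma}

The three factors in \eqref{eq:gen} therefore contribute $V(r,\pphi)$,
$V(t,\pphi)$ and $-V(t,\pphi)$ to $-\log\fgen$, to leading order. The last two
cancel, and their errors are negligible because $t<r$. This is the second
guarantee.

\begin{theorem}\label{thm:lt}
Under Assumption~\ref{as:lt},
\[
\lim_{t\to\infty}\ \sup_{r>0,\ \pphi\in S}
\left|\frac{\log f(r,\pphi)}{\log\fgen(r,\pphi)}-1\right|=0.
\]
\end{theorem}

\noindent\textbf{Application to Tail Probabilities:} In each regime, the accuracy
of the density passes to all rare events at once. The suprema below are over Borel
sets $A\subset\mathcal E$.

\begin{theorem}\label{thm:prob}
As $t\to\infty$:
\begin{enumerate}
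\item[(i)] under Assumption~\ref{as:ht},
\[
\sup_{A:\ P(A)>0}\left|\frac{\Pgen(A)}{P(A)}-1\right|\to0;
\]
\item[(ii)] under Assumption~\ref{as:lt},
\[
\sup_{A:\ 0<P(A)\le1/2}\left|\frac{\log\Pgen(A)}{\log P(A)}-1\right|\to0.
\]
\end{enumerate}
\end{theorem}

To recover the original statement, take a Borel loss $L:\mathcal E\to\mathbb R$
and its exceedance sets $\mathcal R_u=\{\zz\in\mathcal E:L(\zz)>u\}$. We need only
$P(\mathcal R_u)>0$, without which the ratios are undefined.

\begin{corollary}\label{cor:loss}
Suppose that $P(\mathcal R_u)>0$ for every $u$, and let $t=t(u)\to\infty$ at any
rate as $u\to\infty$. Then $\Pgen(\mathcal R_u)/P(\mathcal R_u)\to1$ under
Assumption~\ref{as:ht}, and $\log\Pgen(\mathcal R_u)/\log P(\mathcal R_u)\to1$
under Assumption~\ref{as:lt}. In the latter case, $P(\mathcal R_u)>0$ is automatic
if $L(n\zz)\to\infty$ for all $\zz$ in a set of positive Lebesgue measure.
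\end{corollary}

Theorem~4.2 of \citet{GD26a} assumes $t(u)=o(u)$ and, in the Weibull-type case,
that $n^{-1}L(n\zz_n)\to L^\star(\zz)$ whenever $\zz_n\to\zz$, with $L^\star$
positive. Then $L(n\zz)\to\infty$ wherever $L^\star(\zz)>0$, so
Corollary~\ref{cor:loss} contains that theorem.

\section{Conclusion}
The Weibull-type guarantees for SS-GEN rest on two elementary facts: tail
integration preserves the leading exponent, and logarithmic closeness of such
densities passes to probabilities by H\"older's inequality. Neither involves the
loss, so a single high threshold serves for all losses and all sufficiently rare
levels. Like the original theorems, these results concern the idealized sampler
and do not address the error made in estimating its parameters or its angular law.

\appendix
\section{Proofs}\label{sec:proofs}
We abbreviate $g=\fgen$ and often suppress $\pphi$. All limits are uniform in
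$\pphi\in S$, and the meaning of ``large $r$'' or ``large $t$'' never depends on
$\pphi$.

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:ht}:}
By Assumption~\ref{as:ht} and \eqref{eq:positive},
$f/h=r^{s+d}f_{\XX}(r\pphi)/\varphi^\star(\pphi)\to1$. Fix $\rho>1$. For large
$t$ we have $\rho^{-1}h\le f\le\rho h$ on $\{r>t\}$, and integrating gives
$\rho^{-1}\bar h(t)\le\bar f(t)\le\rho\bar h(t)$. By \eqref{eq:gen},
\begin{equation}\label{eq:ratio}
\rho^{-2}f\le g\le\rho^2f\qquad\text{everywhere}.
\end{equation}
Let $\rho\downarrow1$.\qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:cond}:}
Integrating \eqref{eq:ratio} gives $\rho^{-2}\le\Pgen(A)/P(A)\le\rho^2$. Hence
$f/P(A)$ and $g/\Pgen(A)$ differ by a factor of at most $\rho^4$.\qed

\medskip
\noindent\textbf{Proof of Lemma~\ref{lem:tail}:}
For a constant $a>0$, let
\[
k_a:=-\frac{\partial}{\partial r}\,e^{-aV}=\frac{a\gamma V}{r}\,e^{-aV}.
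\]
Since $V\ge\lambda r^\gamma$, the logarithm of $a\gamma V/r$ is $o(V)$, so
$-\log k_a/V\to a$. Thus, for $\varepsilon\in(0,1)$, we have
$k_{1+\varepsilon}\le k\le k_{1-\varepsilon}$ at all large $r$. Integrating over
$(t,\infty)$ gives, for large $t$,
\[
e^{-(1+\varepsilon)V(t)}\le\bar k(t)\le e^{-(1-\varepsilon)V(t)}.
\]
Let $\varepsilon\downarrow0$.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:lt}:}
By Assumption~\ref{as:lt}, \eqref{eq:positive} and $\log r=o(V)$, both $f$ and $h$
have exponent $V$. By Lemma~\ref{lem:tail}, so do $\bar f$ and $\bar h$. Fix
$\delta\in(0,1)$. For large $t$, each of these four functions satisfies
$|\log k+V|\le\delta V/3$ on $\{r\ge t\}$. For $r>t$, \eqref{eq:gen} gives
\[
\log g(r)+V(r)=\bigl[\log h(r)+V(r)\bigr]
+\bigl[\log\bar f(t)+V(t)\bigr]-\bigl[\log\bar h(t)+V(t)\bigr].
\]
As $V(t)\le V(r)$, each bracket is at most $\delta V(r)/3$ in absolute value.
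Hence
\begin{equation}\label{eq:band}
f,\,g\in\bigl[e^{-(1+\delta)V},\,e^{-(1-\delta)V}\bigr]
\qquad\text{on }\{r>t\},
\end{equation}
and so $|\log f/\log g-1|\le2\delta/(1-\delta)$ there. On $\{r\le t\}$ we have
$f=g$. Let $\delta\downarrow0$.\qed

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:prob}:}

\smallskip
\noindent\textbf{i) Regularly varying data.} Integrate \eqref{eq:ratio} over $A$.

\smallskip
\noindent\textbf{ii) Weibull-type data.} Put $w:=f+e^{-V/2}$ and
$C:=\iint w\,dr\,d\sigma$. The constant $C\ge1$ does not depend on $t$, and it is
finite because $V\ge\lambda r^\gamma$. Fix $\varepsilon\in(0,1)$ and take $t$ so
large that \eqref{eq:band} holds with $\delta=\varepsilon/4$. Then
\begin{equation}\label{eq:mean}
g\le f^{1-\varepsilon}w^{\varepsilon}
\qquad\text{and}\qquad
f\le g^{1-\varepsilon}w^{\varepsilon}
\qquad\text{everywhere}.
\end{equation}
Indeed, $f=g\le w$ on $\{r\le t\}$, while on $\{r>t\}$,
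\[
f^{1-\varepsilon}w^\varepsilon
\ge e^{-[(1+\varepsilon/4)(1-\varepsilon)+\varepsilon/2]V}
\ge e^{-(1-\varepsilon/4)V}\ge g,
\]
and likewise with $f$ and $g$ exchanged. Integrating \eqref{eq:mean} over $A$ and
applying H\"older's inequality,
\[
\Pgen(A)\le C^\varepsilon P(A)^{1-\varepsilon}
\qquad\text{and}\qquad
P(A)\le C^\varepsilon\Pgen(A)^{1-\varepsilon}.
\]
If $0<P(A)\le1/2$, take logarithms and divide by $\log P(A)\le-\log2$ to obtain
\[
1-\varepsilon-\varepsilon\log_2C
\ \le\ \frac{\log\Pgen(A)}{\log P(A)}
\ \le\ \frac{1+\varepsilon\log_2C}{1-\varepsilon}.
\]
Neither these bounds nor the choice of $t$ depends on $A$. Let
$\varepsilon\downarrow0$.\qed

\medskip
\noindent\textbf{Proof of Corollary~\ref{cor:loss}:}
Since $L$ is finite, $P(\mathcal R_u)\to0$, so Theorem~\ref{thm:prob} applies to
$A=\mathcal R_u$ for large $u$. For the last assertion, fix $u$ and put
$D=\mathcal R_u\cap\{f_{\XX}>0\}$. Under Assumption~\ref{as:lt}, $f_{\XX}$ is
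positive on $\mathcal E$ outside a ball. Hence every $\zz$ with
$L(n\zz)\to\infty$ lies in $\bigcup_{n\in\mathbb N}n^{-1}D$. If such points form a
set of positive Lebesgue measure, then $D$ is not null, and
$P(\mathcal R_u)=\int_Df_{\XX}>0$.\qed

\section{The Role of Uniform Positivity}\label{sec:examples}
The following examples, which are not used above, show that pointwise positivity
of the limit cannot replace \eqref{eq:positive}. Let $\mathcal E=\mathbb R^2$, let
$\theta\in(0,2\pi]$ be the polar angle of $\pphi$, and let $c$ denote a
normalizing constant.

\smallskip
\noindent\textbf{Regularly varying data.} The density
$f_{\XX}(r\pphi)=c(\theta r^{-3}+r^{-4})\mathbf 1(r>1)$ has the convergence
required in Assumption~\ref{as:ht}, with $s=1$ and
$\varphi^\star(r\pphi)=c\theta r^{-3}>0$. For $r>t>1$,
\[
\frac{f(r,\pphi)}{\fgen(r,\pphi)}=\frac{\theta+1/r}{\theta+1/(2t)}.
\]
At $r=4t$ this tends to $1/2$ as $\theta\downarrow0$. The supremum in
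Theorem~\ref{thm:ht} is therefore at least $1/2$ for every $t>1$.

\smallskip
\noindent\textbf{Weibull-type data.} The density
$f_{\XX}(r\pphi)=c\exp(-\theta r-\sqrt r)$ has the convergence required in
Assumption~\ref{as:lt}, with $\gamma=1$ and $\Lambda^\star(r\pphi)=\theta r>0$.
Fix $r>t$ and let $\theta\downarrow0$. Then $f(r)$, $h(r)$ and $\bar f(t)$ have
finite positive limits, whereas $\bar h(t)\to\infty$. Thus
$\log f/\log\fgen\to0$, and the supremum in Theorem~\ref{thm:lt} is at least $1$
for every $t$.

\end{document}
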